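# Two Thresholds for the Multicommodity Disconnecting Set Problem in Random Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask for which numbers $q$ of commodities the maximum flow in a random directed network equals the capacity of a minimum disconnecting set. The network has $n$ nodes, unit capacities, distinct terminals and arc probability $p$, where $(\log n)^3/n\le p\le(\log n)^{-2}$ and $q=o(n/\log n)$. The answer is not monotone in $q$. With high probability, equality holds for $q=o(\sqrt{n/p})$ and fails from $20\sqrt{n/p}$ up to $(1-\varepsilon)\sqrt{n/(\pi p^3)}$. It holds again from $(1+\varepsilon)\sqrt{n/(\pi p^3)}$ onwards, whenever the range of $q$ extends that far. The first failures come with a violated Möbius ladder inequality on three paths. We also find the asymptotic size of the gap when $q$ is a fixed fraction of the second threshold.

**Keywords**—Multicommodity flows, Directed multicuts, Random networks, Linear programming relaxation, Möbius ladder inequalities, Thresholds

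## 1. INTRODUCTION

Let $G=(V,A)$ be a directed network with $n$ nodes, unit arc capacities and source-sink pairs $(s_1,t_1),\dots,(s_q,t_q)$. A multicommodity disconnecting set (MDS), or directed multicut, is a set of arcs that meets every $(s_i,t_i)$-path for every $i$. Write $\tau$ for the minimum size of an MDS and $\varphi$ for the maximum total value of a fractional multicommodity flow. Then $\varphi\le\tau$.

For one commodity the two numbers are equal. For many commodities their ratio can be polynomial in $n$, as shown in Chuzhoy and Khanna (2009). Recent upper bounds are given in Bodwin and Samborska (2026).

Aneja and Ke (2007) introduced Möbius ladder inequalities for the MDS problem, which strengthen the linear program (LP) whose value is $\varphi$. In their experiments, however, the unstrengthened LP already had an integer solution on 120 of 140 random networks. This suggests a question. For which numbers of commodities does a random network satisfy $\tau=\varphi$, and when do Möbius ladders begin to matter?

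The closest earlier result concerns a single commodity. Karp et al. (1993) showed, for certain random networks with many sources and sinks, that a minimum cut usually isolates all the sources or all the sinks. Disjoint paths between prescribed pairs in random graphs were constructed in Hochbaum (1992) and Broder et al. (1998). Limiting values of multicommodity flows in complete graphs with random capacities were found in Aldous et al. (2009) and Khandwawala and Sundaresan (2010). We know of no earlier threshold for the equality $\tau=\varphi$.

In this paper each ordered pair of distinct nodes is an arc independently with probability $p$, and the $2q$ terminals are distinct and fixed in advance. We assume throughout that $n\to\infty$ and

$$\frac{(\log n)^3}{n}\le p\le\frac1{(\log n)^2},\qquad 1\le q=o\Big(\frac n{\log n}\Big).\tag{1}$$

We write "whp" for "with probability tending to 1", and put

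$$q_1=\sqrt{\frac np},\qquad q_2=\sqrt{\frac n{\pi p^3}},\qquad y=\frac q{q_1}.$$

Under Eq. (1), we prove the following for every fixed $\varepsilon>0$.

1. The probability that $\tau>\varphi$ is $y^2/(2\pi)+O(y^3)+o(1)$. The leading term comes from networks in which the gap is $1/2$ and a Möbius ladder inequality is violated.
2. If $20q_1\le q\le(1-\varepsilon)q_2$, then whp $\tau>\varphi$. If $q/q_2\to\zeta\in(0,1)$, then whp the gap is $(1+o(1))\,\zeta(1-\zeta)\,n/(3\pi p)$.
3. If $q\ge(1+\varepsilon)q_2$, then whp $\tau=\varphi$ again.

All three regimes occur when $np^3/(\log n)^2\to\infty$. For $p=n^{-1/4}$, equality is lost at order $n^{5/8}$ commodities and regained at $n^{7/8}/\sqrt\pi$.

## 2. AN INTEGER PROGRAMMING FORMULATION

Let $\Omega$ be the set of all $(s_i,t_i)$-paths, $i=1,\dots,q$. As in Aneja and Vemuganti (1977), $\tau$ is the value of the program

$$\text{Minimize }\sum_{e\in A}x_e\quad\text{subject to: }\sum_{e\in P}x_e\ge1\text{ for all }P\in\Omega,\quad x_e\in\{0,1\}.\tag{2}$$

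Its relaxed LP has value $\varphi$, by duality. We regard $x_e$ as the length of $e$. Our first aim is to replace Eq. (2) by a program with one variable per commodity.

Let $S$, $T$ and $N$ be the sets of sources, sinks and remaining nodes. Put $d=np$ and $\Delta=24qp+3\log n$, so that $\Delta=o(d/\log n)$. Chernoff's inequality and a union bound give the following properties whp.

**(P1)** For every $X\subseteq N$, at least $p|X||N\setminus X|/2$ arcs go from $X$ to $N\setminus X$.

**(P2)** Each terminal has between $d/2$ and $2d$ arcs to $N$, and between $d/2$ and $2d$ arcs from $N$.

**(P3)** Each node is joined to terminals by at most $\Delta$ arcs, counting both directions.

Let $a_i$ count the arcs from $s_i$ to $N$, let $b_i$ count the arcs from $N$ to $t_i$, and put $f_i=a_i-b_i$. The $f_i$ are independent and symmetric, with variance $(2+o(1))d$. The local limit theorem for sums of independent indicators gives, uniformly over integers $m$,

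$$\Pr(f_i=m)=(4\pi d)^{-1/2}\big(e^{-m^2/(4d)}+o(1)\big).\tag{3}$$

Put $\Phi=q\sqrt{d/\pi}$. If $q\to\infty$, the central limit theorem and the inequalities of Chernoff and Chebyshev give whp

$$\max|f_i|=O(\sqrt{d\log n}),\quad \sum f_i=o(\Phi),\quad\sum|f_i|=(2+o(1))\Phi,\quad\sum f_i^2\le3qd.\tag{4}$$

Arcs from $S$ to $T$ are called *cross arcs*, and $e(S,T)$ is their number. The arcs $(s_u,s_v)$ and $(t_u,t_v)$ are *inner arcs from $u$ to $v$*. An *inner walk* is a walk on the indices $1,\dots,q$ along inner arcs of either kind.

For $u\ne v$, let $\alpha_{uv}$, $\beta_{uv}$ and $\gamma_{uv}$ indicate the presence of $(s_u,s_v)$, $(t_u,t_v)$ and $(s_v,t_u)$, respectively. Note the order of the indices in the last arc. Put $\omega_{uv}=\alpha_{uv}+\beta_{uv}-\gamma_{uv}$ and $r^\pm=\max(\pm r,0)$. For $z\in[0,1]^q$, define

$$L(z)=e(S,T)+\sum_i\big(a_iz_i+b_i(1-z_i)\big)+\sum_{\omega_{uv}>0}\omega_{uv}(z_u-z_v)^+-\sum_{\omega_{uv}=-1}\min(z_u,1-z_v).\tag{5}$$

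If $z_u$ or $z_v$ is an integer, then

$$(z_u-z_v)^+=\min(z_u,1-z_v)=z_u(1-z_v).\tag{6}$$

Thus $L$ is the standard relaxation of a quadratic 0/1 function, studied in Hammer et al. (1984).

For a 0/1 vector $z$, let $S_z=\{s_i:z_i=1\}$ and $T_z=\{t_i:z_i=0\}$. The arcs that leave $S_z$ or enter $T_z$ form an MDS $C(z)$, and $|C(z)|=L(z)$ by Eq. (6). In particular, $L(\mathbf 1)$ counts the arcs leaving $S$ and $L(\mathbf 0)$ counts the arcs entering $T$.

In Lemmas 1–3 we assume (P1)–(P3) and that $n$ is large.

**Lemma 1.** $\tau=\min\{L(z):z\in\{0,1\}^q\}$.

**Proof.** Let $C$ be a minimum MDS. Then $|C|\le L(\mathbf 1)\le3qd=o(pn^2)$. The network $G[N]-C$ has a strong component $X$ with more than $|N|/2$ nodes. Otherwise some union of components, of size between $|N|/4$ and $3|N|/4$, would have no leaving arc, contrary to (P1).

In $G-C$, let $Y$ consist of the nodes that cannot reach $X$, and $Z$ of the nodes that cannot be reached from $X$. Every arc leaving $Y$ or entering $Z$ belongs to $C$. For each $i$, either $s_i\in Y$ or $t_i\in Z$. Set $z_i=1$ if $s_i\in Y$, and $z_i=0$ otherwise. Put $Y'=Y\setminus S_z$ and $Z'=Z\setminus T_z$. An arc of $C(z)\setminus C$ goes from $S_z$ to $Y'$ or from $Z'$ to $T_z$. Hence

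$$|C(z)\setminus C|\le\Delta(|Y'|+|Z'|).$$

All arcs from $Y'$ to $N\setminus Y$ lie in $C\setminus C(z)$. Since $|Y\cap N|<|N|/2$, their number is at least

$$\tfrac d5|Y\cap N|+\tfrac d2|Y'\setminus N|-\Delta|Y\cap N|\ge\tfrac d6|Y'|.$$

Symmetrically, $|C\setminus C(z)|\ge d|Z'|/6$. As $\Delta=o(d)$, we get $|C(z)|\le|C|$. ∎

Let $H$ be the network obtained by contracting $N$ to one node $h$, keeping parallel arcs. We use the following theorem of Leighton and Rao (1999). Suppose that in a directed unit-capacity network on $k$ nodes, at least $\rho|X|(k-|X|)$ arcs leave each node set $X$. Then $c\rho/\log k$ units can be sent simultaneously between all ordered pairs of nodes, where $c>0$ is an absolute constant.

**Lemma 2.** Every multicommodity flow in $H$ has value at most $\varphi$.

**Proof.** Decompose the flow into simple paths. Each path through $h$ creates a demand from the node where it enters $N$ to the node where it leaves $N$. By (P3), a node of $N$ sends at most $\Delta$ units and receives at most $\Delta$ units. Split each demand equally over all $|N|$ possible intermediate nodes. This leaves a demand of at most $2\Delta/|N|=o(p/\log n)$ for each ordered pair. By (P1) and the theorem just quoted, these demands can be routed in $G[N]$. ∎

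**Lemma 3.** $\varphi\ge\min\{L(z):z\in[0,1]^q\}$.

**Proof.** Let $x$ be feasible for the relaxed LP of $H$. By Lemma 2 and duality, it suffices to find $z$ with $\sum x_e\ge L(z)$. Using distances with respect to $x$, put

$$z_i=\min\{1,\operatorname{dist}(s_i,h)\},\qquad \delta_i=\min\{1,\operatorname{dist}(h,t_i)\}-(1-z_i),$$

and let $\delta_i'=\operatorname{dist}(t_i,h)$ and $\delta_i''=\operatorname{dist}(h,s_i)$. Feasibility gives $\delta_i\ge0$. By (P2), the arcs incident with $h$ have total length at least

$$\sum_i\big(a_iz_i+b_i(1-z_i)\big)+\frac d2\sum_i(\delta_i+\delta_i'+\delta_i'').$$

The triangle inequality gives

$$x_{(s_u,s_v)}\ge(z_u-z_v)^+,\qquad x_{(t_u,t_v)}\ge(z_u-z_v)^+-\delta_u,$$

$$x_{(s_v,t_u)}\ge\max(z_v,1-z_u)-\delta_u'-\delta_v''=1-\min(z_u,1-z_v)-\delta_u'-\delta_v''.$$

We use different bounds in two cases. A cross arc $(s_u,t_u)$ has length at least 1. If $\gamma_{uv}=1$ and $\alpha_{uv}+\beta_{uv}\ge1$, then $(s_v,t_u)$ and one inner arc from $u$ to $v$ form a path of $\Omega$, so these two arcs have total length at least 1.

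Add all the bounds. Each of $\delta_i,\delta_i',\delta_i''$ is subtracted at most $\Delta\le d/2$ times, so the sum is at least $L(z)$. ∎

The next lemma will be used to construct fractional solutions.

**Lemma 4.** Let $z\in[0,1]^q$. A vector $x\ge0$ is feasible for the relaxed LP of $G$ if:

1. Arcs from $s_i$ to $N$ have length $z_i$, and arcs from $N$ to $t_i$ have length $1-z_i$.
2. Inner arcs from $u$ to $v$ have length at least $z_u-z_v$, and each cross arc $(s_v,t_u)$ has length at least $\max(z_v,1-z_u)$.
3. Each cross arc $(s_v,t_u)$, together with any inner walk from $u$ to $v$, has total length at least 1. The empty walk is included when $u=v$.

**Proof.** On an $(s_i,t_i)$-path, let $e$ be the first arc leaving $S$ and $e'$ the last arc entering $T$. By conditions 1 and 2, the part up to and including $e$ has length at least $z_i$, and the part from $e'$ onwards has length at least $1-z_i$. If $e\ne e'$, these parts are disjoint. If $e=e'=(s_v,t_u)$, the remaining arcs form an inner walk from $u$ through $i$ to $v$, and condition 3 applies. ∎

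## 3. RANDOM NETWORKS WITH FEW COMMODITIES

We begin with an example, which will turn out to be the typical first obstruction. Call $(u,v)$ a *twist* if

$$\gamma_{uv}=1,\qquad\alpha_{vu}+\beta_{vu}=1,\qquad\alpha_{uv}=\beta_{uv}=\gamma_{vu}=0.$$

This has probability $p_0=2p^2(1-p)^4$.

Suppose that $(u,v)$ is a twist, that $z_u=z_v=1/2$, and that all other coordinates of $z$ are integers. Define $x(z)$ by condition 1 of Lemma 4 and the following rules. Inner arcs from $k$ to $l$ get length $(z_k-z_l)^+$. A cross arc $(s_l,t_k)$ gets length $\max(z_l,1-z_k)$ if $k\ne l$, and length 1 if $k=l$. All other arcs get length 0. By Eq. (6), the total length is $L(z)$.

The vector $x(z)$ is feasible. An inner walk from $k$ to $l$ has length at least $(z_k-z_l)^+$, so by Eq. (6) only the cross arc $(s_v,t_u)$ could violate condition 3. This arc has length $1/2$, so the walk would have to have length 0. Then $z$ would be nondecreasing, hence constant, along the walk. The walk would stay in $\{u,v\}$, but there is no inner arc from $u$ to $v$.

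Now assume (P1) and (P2), and let $\alpha_{vu}=1$. The case $\beta_{vu}=1$ follows by reversing all arcs and exchanging sources and sinks. Choose distinct $w_1,\dots,w_4\in N$ such that $(s_u,w_1)$, $(w_2,t_v)$, $(t_u,w_3)$ and $(w_4,s_v)$ are arcs. Consider the paths

$$\begin{aligned}P_1&:\ s_v\to s_u\to w_1\leadsto w_2\to t_v,\\ P_2&:\ s_v\to t_u\to w_3\leadsto w_2\to t_v,\\ P_3&:\ s_u\to w_1\leadsto w_4\to s_v\to t_u.\end{aligned}$$

The three connections can be chosen arc-disjoint in $G[N]$. Indeed, $G[N]$ is 3-arc-connected by (P1), and the branching theorem of Edmonds (1973) implies that any three ordered pairs in such a network can be joined by arc-disjoint paths.

Any two of $P_1,P_2,P_3$ then share exactly one arc, and no arc lies on all three. Their union is a Möbius ladder with $k=3$ and $r=2$ in the sense of Aneja and Ke (2007). Every MDS contains at least two of its arcs, whereas $x(z)$ gives it total length $3/2$.

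We now turn to the general case. The function $L$ is affine on each cell into which the hyperplanes $z_u=z_v$ and $z_u+z_v=1$ divide the cube. The vertices of these cells are half-integral, so $L$ attains its minimum on $\{0,\frac12,1\}^q$. Order this set first by the value of $L$, then by the number of coordinates equal to $1/2$, and then lexicographically. Let $z^*$ be the least vector, and put $U=\{i:z_i^*=1/2\}$. Under (P1)–(P3), Lemmas 1 and 3 show that $U=\emptyset$ implies $\tau=\varphi$.

An ordered pair with $\omega_{uv}\ne0$ is a *link*, and is positive or negative according to the sign of $\omega_{uv}$. We view links as the edges of an undirected multigraph. They occur independently, each with probability at most $3p$. For a set $X$ of indices and $i\in X$, put

$$\lambda_i(z,X)=f_i+\sum_{l\notin X}\big(\omega_{il}(1-z_l)-\omega_{li}z_l\big).$$

Suppose that $z$ is integral outside $X$. As a function of the coordinates in $X$, $L$ is then a constant, plus $\sum_{i\in X}\lambda_iz_i$, plus the terms of the links inside $X$. Each link term is 2-Lipschitz in each variable.

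**Definition 1.** Fix a set $B$ of zero or two indices. For $W$ disjoint from $B$ and $\xi\in\{0,\frac12,1\}^W$, let $z^\xi$ be the least vector equal to $\xi$ on $W$ and to $1/2$ on $B$. Write $z^B$ for this vector when $W=\emptyset$. Let $\deg(i)$ count the links at $i$ inside $W\cup B$. The pair $(W,\xi)$ is *critical* if $W\neq\emptyset$ and:

1. The members of $W$ can be assigned distinct incident links inside $W\cup B$.
2. $|\lambda_i(z^\xi,W\cup B)|\le2\deg(i)$ for all $i\in W$.

**Lemma 5.** Let $W=\{i\notin B:z_i^*\ne z_i^B\text{ or }z_i^B=1/2\}$, and let $\xi$ be the restriction of $z^B$ to $W$. Then $z^\xi=z^B$. If $W\ne\emptyset$, then $(W,\xi)$ is critical.

**Proof.** The first claim follows from the minimality of $z^B$. Outside $W\cup B$, the vectors $z^*$ and $z^B$ agree and are integral. If $\lambda_i>2\deg(i)$ for some $i\in W$, minimality forces $z_i^*=z_i^B=0$. If $\lambda_i<-2\deg(i)$, it forces both to be 1. Either case contradicts $i\in W$, which proves condition 2.

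Consider a component $W'$ of the link graph on $W$. If it has a link to $B$, a spanning tree directed towards $B$ gives the assignment in condition 1. Otherwise $z^*$ and $z^B$ solve the same minimization on $W'$. They therefore agree there, and so both equal $1/2$ there.

Suppose that signs $\sigma_i=\pm1$ can be chosen on $W'$ so as to be equal across positive links and opposite across negative links. Then $L$ is affine along the segment $z_i=\frac12+r\sigma_i$, $i\in W'$, $|r|\le\frac12$. One end of the segment is at least as good as $z^*$ and has fewer halves, a contradiction. Such signs exist on any tree, so $W'$ contains a cycle, possibly of length two. Orienting the cycle and directing trees towards it gives the assignment. ∎

The vector $z^\xi$ does not depend on $(a_i,b_i)$ for $i\in W\cup B$. Conditioning on all the other data is a device familiar from Beier and Vöcking (2006). Let $\eta=\max_m\Pr(f_i=m)=(1+o(1))(4\pi d)^{-1/2}$.

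**Lemma 6.** The expected number of critical pairs with $|W|=m$ is at most $(C_0y)^m$, where $C_0$ is an absolute constant. This also holds conditionally on the indicators with both indices in $B$.

**Proof.** Fix $(W,\xi)$ and expose all the data of $L$ except $(a_i,b_i)$, $i\in W$. If condition 1 holds, then condition 2 confines each $f_i$, $i\in W$, to at most $4\deg(i)+1\le5\deg(i)$ known values. Its probability is thus at most $(5\eta)^m\prod_{i\in W}\deg(i)$.

Let $J$ be the number of assignments in condition 1. We claim that $\prod\deg(i)\le4^mJ$ whenever $J\ge1$. Fix one assignment, and write $\deg(i)=k_i+l_i$, where $k_i\ge1$ counts the links at $i$ used by the assignment. Since $\sum k_i\le2m$, we have $\prod k_i\le2^m$. Orient the unused links so that each $i$ has out-degree at least $\lfloor l_i/2\rfloor$. Each $i$ may then independently take its assigned link or any outgoing unused link. Hence $J\ge\prod\frac{1+l_i}2$, and the claim follows from $\deg(i)\le k_i(1+l_i)$.

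Each $i\in W$ has at most $2(m+1)\le4m$ possible links, so the expectation of $J$ is at most $(12mp)^m$. The expected number of critical pairs is therefore at most

$$\binom qm3^m(5\eta)^m4^m(12mp)^m\le(C_0y)^m,$$

because $qp=y\sqrt d$. ∎

**Theorem 1.** Under Eq. (1),

$$\Pr(\tau>\varphi)=\frac{y^2}{2\pi}+O(y^3)+o(1).$$

Moreover, with probability $1-O(y^3)-o(1)$, either $\tau=\varphi$, or $\tau=\varphi+\frac12$ and some optimal LP solution violates a Möbius ladder inequality with $k=3$, $r=2$. The implied constants are absolute.

**Proof.** We may assume $y\le1/(2C_0)$, since otherwise the error term makes both claims trivial. Let $\mathcal T$ be the event that $U=\{u,v\}$ for some twist $(u,v)$.

Apply Lemmas 5 and 6 with $B=\emptyset$, so that $W=U$. They show that $|U|\ne1$ and $\Pr(|U|\ge3)=O(y^3)$. If $U=\{u,v\}$, the sign argument of Lemma 5 shows that $u$ and $v$ are joined by one positive and one negative link. Unless they form a twist, at least three of their six indicators equal 1. Also, condition 2 allows only $O(1)$ values of $f_u$ and $f_v$. This case has total probability $O(q^2p^3\eta^2)=o(1)$. Thus, outside an event of probability $O(y^3)+o(1)$, either $U=\emptyset$ or $\mathcal T$ holds.

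Now let $(u,v)$ be a twist and $B=\{u,v\}$. With the other coordinates fixed at integers, $L$ is a constant plus

$$\lambda_uz_u+\lambda_vz_v+(z_v-z_u)^+-\min(z_u,1-z_v),\tag{7}$$

where $\lambda_u,\lambda_v$ are integers. At the four integer points, Eq. (7) takes the values $0$, $\lambda_u-1$, $\lambda_v+1$ and $\lambda_u+\lambda_v$. At $(\frac12,\frac12)$ it takes the value $(\lambda_u+\lambda_v-1)/2$. This is smaller than all four exactly when $(\lambda_u,\lambda_v)=(1,-1)$. In that case Eq. (7) equals $-\frac12$ at $(\frac12,\frac12)$ and 0 at the other eight half-integral points.

If $U=B$, then $z^*=z^B$, and the equation $(\lambda_u,\lambda_v)=(1,-1)$ prescribes $f_u$ and $f_v$ in terms of the other data. Hence $\Pr(\mathcal T)\le q(q-1)p_0\eta^2$.

For a lower bound, fix $(u,v)$. Let $\mathcal E$ be the event that $(u,v)$ is a twist, $\lfloor\lambda_u(z^B,B)\rfloor=1$ and $\lfloor\lambda_v(z^B,B)\rfloor=-1$. Given the other data, this prescribes one value for each of $f_u$ and $f_v$. Conditionally on the twist, these values are whp $O(\Delta)$, by the estimate that gave (P3). Since $\Delta^2/d=O(y^2)+o(1)$, Eq. (3) gives

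$$\Pr(\mathcal E)\ge p_0\eta^2\big(1-O(y^2)-o(1)\big).$$

Being critical does not depend on $f_u$ or $f_v$. By Lemma 6, the probability that $\mathcal E$ holds and a critical pair exists is therefore at most $p_0\eta^2\sum_{m\ge1}(C_0y)^m=O(y)\,p_0\eta^2$. If $\mathcal E$ holds and no critical pair exists, Lemma 5 shows that $z^*$ and $z^B$ agree and are integral outside $B$. Eq. (7) then gives $U=B$.

The events "$U=\{u,v\}$ and $(u,v)$ is a twist" are disjoint for different ordered pairs. Consequently

$$\Pr(\mathcal T)=q(q-1)p_0\eta^2\big(1+O(y)+o(1)\big)=\frac{y^2}{2\pi}+O(y^3)+o(1).$$

Finally, suppose that $\mathcal T$ and (P1)–(P3) hold. The vector $x(z^*)$ is feasible with value $L(z^*)$, so it is optimal by Lemma 3. It violates the ladder inequality of the example. By Eq. (7), some 0/1 vector has value $\varphi+\frac12$. Since $\tau$ is an integer, $\tau=\varphi+\frac12$. ∎

## 4. RANDOM NETWORKS WITH MANY COMMODITIES

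Put $M=(L(\mathbf 0)+L(\mathbf 1))/2$. We shall use the identities $\Phi=yn/\sqrt\pi$ and $q^2p^2=(q/q_2)\Phi$. In this section $q\ge q_1$, so Eq. (4) applies, and whp both $L(\mathbf 0)$ and $L(\mathbf 1)$ equal $M+o(\Phi)$.

**Lemma 7.** If $q\ge q_1$, then whp

$$M-3n-o(\Phi)\le\tau\le M\qquad\text{and}\qquad\varphi\le M-\tfrac13(1-q/q_2)\Phi+o(\Phi).$$

**Proof.** Clearly $\tau\le M$. We have $qp\ge\sqrt d\ge(\log n)^{3/2}$. Apply Chernoff's inequality to $\alpha$, $\beta$ and $\gamma$ separately. A union bound shows that whp every partition $(I,J)$ of the indices satisfies

$$\sum_{u\in I,\,v\in J}\omega_{uv}\ge p|I||J|/2.$$

Let $z$ be a 0/1 vector with zero set $J$. If $|J|\le q/2$, then

$$L(z)\ge L(\mathbf 1)-\sum_{j\in J}\Big(f_j-\frac{pq}4\Big)\ge L(\mathbf 1)-\sum_j\frac{f_j^2}{pq}\ge L(\mathbf 1)-3n.$$

Otherwise $L(z)\ge L(\mathbf 0)-3n$ in the same way. Lemma 1 gives the lower bound on $\tau$.

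To bound $\varphi$, put $\sigma_i=-\operatorname{sgn}f_i$ and $z_i=\frac12+\frac16\sigma_i$. Let $k_{uu}=0$. For $u\ne v$, let $k_{uv}=1$ if there is an inner arc from $u$ to $v$, and $k_{uv}=2$ otherwise. Assign the lengths in condition 1 of Lemma 4. Give inner arcs from $u$ to $v$, and cross arcs $(s_v,t_u)$, the respective lengths

$$\frac{2+\sigma_u-\sigma_v}{12}\qquad\text{and}\qquad1-\frac{2k_{uv}+\sigma_u-\sigma_v}{12}.$$

All other arcs get length 0.

The first length is nonnegative and at least $(\sigma_u-\sigma_v)/6=z_u-z_v$. The second exceeds $z_v$ by at least $(2-\sigma_u-\sigma_v)/12$, and exceeds $1-z_u$ by at least $(2+\sigma_u+\sigma_v)/12$. An inner walk from $u$ to $v$ with $l$ arcs has length $(2l+\sigma_u-\sigma_v)/12$, and $l\ge k_{uv}$. By Lemma 4, the solution is feasible. Its value is

$$M-\frac16\sum_i|f_i|+\frac1{12}\sum_{u\ne v}\Big(2(\alpha_{uv}+\beta_{uv}-k_{uv}\gamma_{uv})+\omega_{uv}(\sigma_u-\sigma_v)\Big).$$

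Given $\sigma$, the terms of the last sum are independent and have variance $O(p)$. The means of the terms $\omega_{uv}(\sigma_u-\sigma_v)$ add up to zero. The mean of $\alpha_{uv}+\beta_{uv}-k_{uv}\gamma_{uv}$ is $2p-p(1+(1-p)^2)\le2p^2$. By Chebyshev's inequality and Eq. (4), the value is whp at most $M-\Phi/3+q^2p^2/3+o(\Phi)$. ∎

To match this bound we need a flow that saturates every cross arc. Most cross arcs require two inner arcs to complete a path among the terminals. There are about twice as many inner arcs as cross arcs, and only a fraction of about $p$ of their capacity is left over. We must therefore control all loads to within $o(p)$.

Colour a pair $(u,v)$, $u\ne v$, as follows:

- *red* if $\gamma_{uv}=1$ and $\alpha_{uv}=\beta_{uv}=0$;
- *blue* if $\alpha_{uv}=1$ and $\gamma_{uv}=0$;
- *green* if $\beta_{uv}=1$ and $\gamma_{uv}=0$.

A pair may be both blue and green. We identify a blue pair with the arc $(s_u,s_v)$ and a green pair with $(t_u,t_v)$. Red has probability $p_r=p(1-p)^2$, and each of the other colours has probability $p_b=p(1-p)$. For a symmetric matrix $Q$, let $Q_u$ be the average of row $u$, and $\bar Q$ the average of all entries.

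The next lemma packs coloured triangles, as do Aldous et al. (2009). Its weights amount to one round of discrepancy correction, an idea used for fractional triangle decompositions in Mahabaduge and Simkin (2025) and Joos and Smith (2026).

**Lemma 8.** Suppose $qp^3/\log n\to\infty$. Let $Q$ and $R$ be fixed symmetric nonnegative $q\times q$ matrices with entries $O(p\log n)$. Then whp one can send $(1-Q_{uv})/2$ units from $u$ to $v$, for all red pairs $(u,v)$ simultaneously, along blue two-arc paths, so that each blue pair $(u,v)$ carries at most

$$1-p-\bar Q+\bar R-R_{uv}+o(p).\tag{8}$$

The same holds for green.

**Proof.** A *triangle* is a triple $(u,l,v)$ of distinct indices whose side 0, $(u,v)$, is red, and whose sides 1 and 2, $(u,l)$ and $(l,v)$, are blue. For a pair $e$ in position $j$, let $c_j(e)$ count the third indices for which the other two sides have the required colours. Put $\mu_0=qp_b^2$, $\mu_1=\mu_2=qp_rp_b$ and $\epsilon_j(e)=c_j(e)/\mu_j-1$.

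All concentration estimates below hold whp for all pairs at once, by Chernoff's or Bernstein's inequality. First, $\epsilon_j(e)=O(\delta)$, where $\delta=\sqrt{\log n/(qp^2)}$. Our assumptions give $\delta^2=o(p)$ and $\delta\log n=o(1)$.

Give the triangle $(u,l,v)$ the weight

$$\frac{1-\epsilon_0(u,v)-\epsilon_1(u,l)-\epsilon_2(l,v)+\theta(u,l,v)}{2\mu_0},$$

where

$$\theta(u,l,v)=-Q_{uv}+Q_l-\bar Q+R_u+R_v-R_{ul}-R_{lv}.$$

The weights are positive, since $\delta$ and $p\log n$ tend to zero.

Fix a pair $e$ that has the colour required in position $j$. Let $X$ be the set of its third indices. We claim that, for either other position $j'$, the average of $\epsilon_{j'}$ over the triangles on $e$ is $o(p)$.

The side in position $j'$ joins the third index to one end $i$ of $e$. Let $Y$ consist of the indices outside $e$ that are joined to $i$ with the colour and direction of $e$. Both $X$ and $Y$ are determined by the pairs that meet $e$. Given these pairs, the sum of $c_{j'}$ over the triangles on $e$ is distributed as

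$$|X|+\operatorname{Bin}\big(|X||Y|-|X\cap Y|,\ p''\big),$$

where $p''$ is the probability of the colour of the remaining side. If $p'$ is the probability of the colour of $e$, then $\mu_{j'}=qp'p''$ and $|Y|=qp'\big(1+O(\sqrt{\log n/(qp)})\big)$. The binomial has mean of order $q^2p^4$. The average in question is therefore

$$O\Big(\sqrt{\frac{\log n}{qp}}+\frac{\sqrt{\log n}}{qp^2}\Big)=o(p),$$

as claimed.

Next, indices outside $e$ enter $X$ independently and with equal probabilities. The average of $\theta$ over $X$ thus differs by $O(\delta p\log n)=o(p)$ from its average $\theta_j(e)$ over all $q$ values of the third index. The total weight on $e$ in position $j$ is consequently

$$\frac{\mu_j}{2\mu_0}\big(1+\epsilon_j(e)\big)\big(1-\epsilon_j(e)+\theta_j(e)+o(p)\big)=\frac{\mu_j}{2\mu_0}\big(1+\theta_j(e)+o(p)\big).$$

Direct averaging gives $\theta_0(u,v)=-Q_{uv}$ and

$$\theta_1(u,v)=\bar R-\bar Q-R_{uv}+(Q_v-Q_u+R_u-R_v),$$

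$$\theta_2(u,v)=\bar R-\bar Q-R_{uv}-(Q_v-Q_u+R_u-R_v).$$

Also $\mu_1/\mu_0=\mu_2/\mu_0=1-p$. Hence blue pairs satisfy Eq. (8), and a red pair receives $(1-Q_{uv}+o(p))/2$. Rescaling the triangles on each red pair by $1+o(p)$ makes its total exact and preserves Eq. (8). ∎

We now build the flow. As in Karp et al. (1993), we imitate a solution of an averaged problem and then correct the error.

**Lemma 9.** Fix $c>0$ and $\kappa\in[0,\frac13]$. If $q\ge cq_2$ and $(1-3\kappa)q_2/q\le1-c$, then whp

$$\varphi\ge\min\{L(\mathbf 0),L(\mathbf 1)\}-(1+o(1))\kappa\Phi.$$

**Proof.** By Lemma 2 we may work in $H$. We have $\sqrt d=O(qp^2)$ and $qp^3\ge c^2n/(\pi q)$, so $qp^3/\log n\to\infty$. Condition on the arcs incident with $N$, and assume Eq. (4). Let $g_i$ be $f_i$ minus the average of the $f_j$. Then

$$\Gamma:=\sum g_i^+=\sum g_i^-=(1+o(1))\Phi,\qquad \max|g_i|=O(\sqrt{d\log n}).$$

Define

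$$Q_{uv}=\kappa\,\frac{g_u^+g_v^++g_u^-g_v^-}{p\Gamma},\qquad R_{uv}=(1-\kappa)\,\frac{g_u^-g_v^++g_u^+g_v^-}{2p\Gamma}.$$

The entries are $O(\sqrt d\log n/(pq))=O(p\log n)$, and

$$\bar R-\bar Q=\frac{(1-3\kappa)\Gamma}{pq^2}\le(1-c+o(1))\,p.\tag{9}$$

Fix an index $i$, a colour, a direction and a sign. Sum $g_l^\pm$ over the indices $l$ joined to $i$ with that colour and direction. By Bernstein's inequality, whp every such sum equals

$$p\Gamma\Big(1+O\Big(p+\frac{\log n}{\sqrt{qp}}\Big)\Big)=p\Gamma\Big(1+o\Big(\frac1{\sqrt{\log n}}\Big)\Big).\tag{10}$$

The relative error in Eq. (10), multiplied by any $|g_i|$, is $o(qp^2)$.

*Step* 1. We send one unit through each cross arc. If its pair is not red, use the arc alone when it has the form $(s_u,t_u)$, and otherwise use a two-arc path as in Lemma 3. These paths are arc-disjoint and contain no blue or green arc.

For a red pair $(u,v)$, send $\kappa g_u^+g_v^+/(p\Gamma)$ along $s_u,h,s_v,t_u$, and send $\kappa g_u^-g_v^-/(p\Gamma)$ along $s_v,t_u,h,t_v$. Use Lemma 8 to send half of the remaining $1-Q_{uv}$ along paths $s_u,s_l,s_v,t_u$, and the other half along paths $s_v,t_u,t_l,t_v$.

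At most $\Delta$ units go from $h$ to any source, or from any sink to $h$, and (P2) permits this. By Eq. (10), the capacities left from $s_i$ to $h$ and from $h$ to $t_i$ are

$$a_i'=a_i-\kappa g_i^+\big(1+o(1/\sqrt{\log n})\big),\qquad b_i'=b_i-\kappa g_i^-\big(1+o(1/\sqrt{\log n})\big).$$

Let $g_i'$ be $a_i'-b_i'$ minus the average of these differences. Then $g_i'=(1-\kappa)g_i+o(qp^2)$. By Eq. (8) and Eq. (9), each blue or green arc from $u$ to $v$ has at least $R_{uv}+cp/2$ of its capacity left.

*Step* 2. We find a flow $\psi$ in this remaining capacity whose net inflows at $s_i$ and $t_i$ add up to exactly $g_i'$.

First put $(1-\kappa)g_u^-g_v^+/(2p\Gamma)\le R_{uv}$ on every blue and every green arc from $u$ to $v$. By Eq. (10), the combined net inflow at index $i$ is $g_i'+r_i$, where $r_i=o(qp^2)$ uniformly and $\sum r_i=0$.

Then, for each ordered pair $(u,v)$, send $(r_u-r_v)^+/q$ from $u$ to $v$, divided equally among the $c_0(u,v)\ge qp^2/2$ blue two-arc paths. This removes exactly $r_i$ from the net inflow at $i$. Each path carries $o(1/q)$, and whp each blue arc lies on at most $4qp$ of them. The added load is $o(p)$, so the capacities are respected.

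*Step* 3. Lower all the $a_i'$, or all the $b_i'$, by a common amount so that the larger of their two sums becomes equal to the smaller. Now $a_i'-b_i'=g_i'$, and all these numbers exceed $d/3$. Add to $\psi$ a flow of $a_i'$ from $s_i$ to $h$ and a flow of $b_i'$ from $h$ to $t_i$.

By Step 2, the net outflow at $s_i$ equals the net inflow at $t_i$. It is positive because $\Delta=o(d)$. Decompose the flow on $S\cup\{h\}$ into paths to $h$, and the flow on $T\cup\{h\}$ into paths from $h$, discarding cycles. Joining the paths from $s_i$ to the paths to $t_i$ gives a flow of commodity $i$.

Together with Step 1, the total value is

$$e(S,T)+\min\Big\{\sum a_i,\sum b_i\Big\}-(1+o(1))\kappa\Gamma,$$

which proves the lemma. ∎

**Theorem 2.** Assume Eq. (1) and fix $\varepsilon>0$.

1. If $20q_1\le q\le(1-\varepsilon)q_2$, then whp $\tau-\varphi\ge c_\varepsilon\,q\sqrt{np}$, where $c_\varepsilon>0$ depends only on $\varepsilon$.
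2. If $q/q_2\to\zeta\in(0,1)$, then whp $\displaystyle\tau-\varphi=\Big(\frac{\zeta(1-\zeta)}{3\pi}+o(1)\Big)\frac np$.
3. If $q\ge(1+\varepsilon)q_2$, then whp $\tau=\varphi$, and either the arcs leaving $S$ or the arcs entering $T$ form a minimum MDS.

**Proof.** Lemma 7 gives whp

$$\tau-\varphi\ge\Phi\Big(\frac{1-q/q_2}3-\frac{3\sqrt\pi}y-o(1)\Big).$$

If $y\ge20$ and $q\le q_2/10$, the bracket is at least $0.03$. If $q_2/10<q\le(1-\varepsilon)q_2$, then $y\ge1/(10\sqrt\pi\,p)\to\infty$, and the bracket is at least $\varepsilon/4$. This proves part 1.

In part 2 we have $\Phi=(1+o(1))\zeta n/(\pi p)$ and $y\to\infty$, so the same inequality gives the lower bound. For the upper bound, use $\tau\le M$ and Lemma 9 with $\kappa$ arbitrarily close to $(1-\zeta)/3$ from above.

For part 3, take $\kappa=0$ in Lemma 9. Then whp $\varphi\ge\min\{L(\mathbf 0),L(\mathbf 1)\}\ge\tau\ge\varphi$. ∎

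## 5. CONCLUSIONS

For unit-capacity random networks in the range of Eq. (1), the max-flow min-cut equality is lost at order $\sqrt{n/p}$ commodities. The first obstruction is a Möbius ladder involving only two commodities. When the range reaches $\sqrt{n/(\pi p^3)}$, equality returns sharply at that point, because the spare capacity among the terminals becomes sufficient to absorb the differences between source and sink degrees.

Our results do not cover bounded average degree, the setting closest to the experiments of Aneja and Ke (2007), or numbers of commodities of order $n/\log n$ and above. We have also not determined the limiting probability of a gap for fixed $0<y<20$, beyond its leading term as $y\to0$. It remains open whether adding all Möbius ladder inequalities to the LP changes the order of the first threshold.
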